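# Random Asynchrony Instead of a Line Search: Global Convergence of Distributed Newton-Type Methods with Many Workers of Similar Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the asynchronous master/worker iteration behind L-DQN and DAve-QN. Its existing guarantees need nearly exact Hessian estimates or a starting point near the solution. We show that randomness in the response times can replace both requirements. Suppose that the local losses on $\mathbb R^d$ are $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$, and that the response times are exponential with rates within a factor $5/4$ of each other. For arbitrary Hessian estimates with eigenvalues in $[\mu,L]$, the unit-step iteration converges linearly in mean square from every starting point once the number of workers exceeds a constant times $\kappa^2\ln(2d\kappa)$. For this class of estimates the threshold is optimal up to the logarithm. With a corresponding threshold, the result holds for any stepsize and any positive eigenvalue bounds, so it covers L-BFGS matrices. If the Hessians are Lipschitz, unmodified DAve-QN converges superlinearly from any prescribed ball, with any prescribed probability below one, when the number of workers is large enough. Convergence can fail, even with arbitrarily many workers, under synchronous updates, round-robin updates, or a rate ratio above $4$.

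**Keywords:** Quasi-Newton Methods · Distributed Optimization · Random Delays

## 1 Introduction

In the master/worker model, the data are split among $n$ workers and a master maintains the decision variable. An asynchronous master acts on each report as it arrives. This saves waiting time, but the reports are stale, and staleness is usually analyzed as an error that the method has to survive.

We consider the problem
$$x^*=\operatorname*{argmin}_{x\in\mathbb R^d} f(x),\qquad f=\frac1n\sum_{i=1}^n f_i,$$
where worker $i$ holds $f_i$. In DAve-QN [2] and its limited-memory version L-DQN [1], each worker reports a quadratic model of its loss, and the master moves to the minimizer of the sum of the latest models. There is no line search, trust region or damping.

The theory of this iteration is restrictive. The guarantee for DAve-QN is local. The global theorem of Can, Soori, Mehri Dehnavi and Gürbüzbalaban [1] assumes that the estimates $B_i$ satisfy $\epsilon_dB_i\preceq\nabla^2f_i\preceq\epsilon_uB_i$, with a ratio $\epsilon_u/\epsilon_d$ below a bound that is at most $1+2/\kappa$. Those authors report that the method works well when this condition fails. They also associate global convergence with a large number of workers, although $n$ does not appear in their condition.

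Accuracy cannot be the whole explanation, since the synchronous iteration with exact Hessians is Newton's method, which can cycle. We prove that random asynchrony among many workers is itself a globalization mechanism.

**Contributions.** All positive results assume smooth, strongly convex $f_i$. The first two also assume exponential response times with rates within a factor $5/4$.

1. For any stepsize and any rule producing matrices with eigenvalues in a fixed positive interval, the iteration converges globally and linearly in mean square once $n$ passes a threshold (Theorem 1). The matrices need not resemble the Hessians. For unit steps and eigenvalues in $[\mu,L]$, a constant times $\kappa^2\min\{\kappa,\ln(2d\kappa)\}$ workers suffice.
2. Full-memory BFGS matrices have no a priori bounds. Nevertheless, with Lipschitz Hessians, unit-step DAve-QN converges superlinearly over epochs with high probability from any fixed ball when $n$ is large enough (Theorem 2).
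3. The serial version with uniform sampling converges globally when $n$ exceeds a similar threshold. For the Stochastic Newton method of [6], the threshold is a constant times $\kappa^2$ (Theorem 3).
4. For general bounded matrices, the quadratic threshold, the randomness and a bound on the rate ratio are all needed (Theorem 4).

To our knowledge, these are the first guarantees for the undamped asynchronous iteration that need neither accurate matrices nor a good starting point. Unlike the theorem of [1], they do not cover arbitrary delays or small $n$.

**Related work.** The serial relatives of the iteration are NIM [4], IQN [5] and Stochastic Newton [6], whose unit-step analyses are local. Global results use a small or variable stepsize [4, 7], or a star-convexity assumption on an auxiliary function [8]. Other asynchronous second-order methods are globalized by a stepsize restriction [9] or by cubic regularization [10].

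With fixed scalar matrices, the iteration is the one-step form of DAve-RPG [3], and its serial version is MISO/Finito [11, 12]. The idea that a large $n$ permits aggressive steps comes from the "big data" condition of [11, 12]. Mitliagkas et al. [13] observed that memoryless delays act as momentum.

The closest analysis is that of Glasgow and Wootters [14] for an asynchronous SAGA method. They use the same arrival model and a potential involving the expected next update, and they obtain a square-root dependence on the number of workers. We use that idea, and we do not claim the square-root scaling as new for first-order methods. The new difficulty is a metric that changes at every report, depends on the iterates, and weights the stale points themselves.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|u\|_B^2=u^\top Bu$. For quantities indexed by workers, $\langle a\rangle=\frac1n\sum_ia_i$. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants.

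## 2 Algorithm

### 2.1 Preliminaries

**BFGS update.** Let $s=w-z$ and $y=\nabla f_i(w)-\nabla f_i(z)$. The BFGS update of $B\succ0$ is
$$B_+=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{y^\top s}.\tag{1}$$
It is positive definite and satisfies $B_+s=y$. The update is skipped when $s=0$.

**L-BFGS matrices.** The standard L-BFGS matrix [17] is obtained from $(\|y\|^2/y^\top s)I$ by applying (1) with the last $m$ pairs, or fewer at the start.

If $f_i$ is $L$-smooth and $\mu$-strongly convex, the scaling lies in $[\mu,L]$ and $B_+\preceq B+LI$. Also $B_+^{-1}=\Pi^\top B^{-1}\Pi+ss^\top/y^\top s$, where the projection $\Pi=I-ys^\top/y^\top s$ satisfies $\|\Pi\|^2\le\|y\|^2\|s\|^2/(y^\top s)^2\le\kappa$. Hence $\|B_+^{-1}\|\le\kappa\|B^{-1}\|+1/\mu$, and every L-BFGS matrix obeys
$$\frac{\mu}{(m+1)\kappa^m}I\preceq B\preceq(m+1)LI.\tag{2}$$

### 2.2 The Asynchronous Iteration

At time $t$, let $(z_i^t,B_i^t)$ be the point and matrix in the last report of worker $i$. Let $(w_i^t,C_i^t)$ be those of the report it is preparing. All matrices are symmetric positive definite.

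**Master Updates:** For a stepsize $\eta>0$, the master holds
$$x^t=\Big(\sum_iB_i^t\Big)^{-1}\sum_i\big(B_i^tz_i^t-\eta\nabla f_i(z_i^t)\big).\tag{3}$$
At step $t$, worker $i=i_t$ reports. The master sets $(z_i^{t+1},B_i^{t+1})=(w_i^t,C_i^t)$, computes $x^{t+1}$, and returns it to that worker.

**Worker Updates:** The worker sets $w_i^{t+1}=x^{t+1}$ and forms $C_i^{t+1}$ by any rule that depends only on the history so far. The other workers' data do not change. The main examples are:

- *Asynchronous Newton:* $C_i=\nabla^2f_i(w_i)$.
- *L-DQN:* $C_i$ is the worker's L-BFGS matrix.
- *DAve-QN:* $C_i$ is the update (1) of $B_i$ with $s=w_i-z_i$.

The pseudocode of [1] uses a cheaper truncation of the BFGS sum, for which we do not claim (2). Like the analysis in [1], ours concerns the iteration (3).

The initial points $z_i^0,w_i^0$ are arbitrary, and $C_i^0=B_i^0$. Let $R$ be the largest distance from $x^*$ to $x^0$ or to an initial point. The *epochs* are defined by $E_0=0$, with $E_{k+1}$ the first time by which every worker has reported twice since $E_k$.

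## 3 Convergence Analysis

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We set $\kappa=L/\mu$.

**Assumption 2.** The indices $i_t$ are independent, and $\mathbb P(i_t=i)=r_i/\sum_jr_j$ for fixed rates $r_i\in[1,5/4]$.

**Assumption 3.** There are constants $0<\lambda_d\le\lambda_u$ such that $\lambda_dI\preceq B_i^t,C_i^t\preceq\lambda_uI$ for all $i$ and $t$.

Assumption 2 describes independent exponential response times. The delays are unbounded, and the algorithm does not know the rates.

Arbitrary *known* rates can be reduced to this case. Let $r=\min_ir_i$. With probability $1-r/r_i$, worker $i$ holds its report for an extra exponential time of rate $r$. The total response time then has Laplace transform $r/(r+s)$, so it is exponential with rate $r$.

The accuracy assumption of [1] implies Assumption 3 with $\lambda_d=\mu/\epsilon_u$ and $\lambda_u=L/\epsilon_d$, however large $\epsilon_u/\epsilon_d$ is. Define
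$$b=\frac{\lambda_u}{\lambda_d},\qquad\chi=\frac{\max\{\lambda_u,\eta L\}}{\lambda_d},\qquad\rho=\min\Big\{1,\frac{\eta\mu}{\lambda_u}\Big\}.$$
All proofs are in the appendix.

**Theorem 1.** *There are universal constants $K,c>0$ with the following property. Suppose Assumptions 1–3 hold, $\eta>0$, and either*
$$\text{(i)}\ \ n\ge K\chi(\chi+b^2)\qquad\text{or}\qquad\text{(ii)}\ \ n\ge K\chi^2\ln(2d\chi/\rho).$$
*Then, for all initial points and all $t\ge0$,*
$$\mathbb E\|x^t-x^*\|^2\le\frac{K\chi^2}{\rho}R^2e^{-c\rho t/n}.\tag{4}$$

The bound is summable, so $x^t\to x^*$ almost surely. The stepsize $\eta=\lambda_u/\mu$ gives $\rho=1$. The contraction per $n$ reports is then independent of the conditioning, at the price of $\chi=\kappa b$ in the threshold. For unit steps, Theorem 1 and (2) give the following.

**Corollary 1.** *Suppose Assumptions 1–2 hold, $\eta=1$ and $\mu I\preceq B_i^0\preceq LI$. Then (4) holds whenever $n\ge2K\chi^2\min\{\chi,\ln(2d\chi)\}$, with the values below.*

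| Matrices | $\chi$ | $1/\rho$ |
|---|---|---|
| Any with eigenvalues in $[\mu,L]$, such as exact Hessians | $\kappa$ | $\kappa$ |
| L-BFGS | $(m+1)^2\kappa^{m+1}$ | $(m+1)\kappa$ |
| L-BFGS plus $\mu I$ | $(m+2)\kappa$ | $(m+2)\kappa$ |

A heuristic, not used in the proofs, explains why accuracy is irrelevant. Put $\bar B=\langle B\rangle$ and $\bar C=\langle C\rangle$. For equal rates and $n\to\infty$, the iteration formally becomes
$$\bar B\ddot x+2\bar C\dot x+\eta\nabla f(x)=0,\qquad\dot{\bar B}=\bar C-\bar B.$$
The reported matrices act as a mass, and the pending matrices act as friction. A growing mass can add energy, but every matrix serves as friction before it becomes mass. Indeed,
$$\frac{d}{dt}\Big(\tfrac12\|\dot x\|_{\bar B}^2+\eta f(x)\Big)=-\tfrac12\dot x^\top(\bar B+3\bar C)\dot x\le0.$$

The next result removes Assumption 3 for DAve-QN.

**Theorem 2.** *Suppose Assumptions 1–2 hold and each $\nabla^2f_i$ is $M$-Lipschitz. Run DAve-QN with $\eta=1$, $\mu I\preceq B_i^0\preceq LI$ and $z_i^0=w_i^0=x^{\rm in}$, where $\|x^{\rm in}-x^*\|\le R_0$. For every $R_0>0$ and $\alpha\in(0,1)$ there is $n_0=n_0(\mu,L,M,d,R_0,\alpha)$ such that, if $n\ge n_0$, then with probability at least $1-\alpha$,*
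$$\lim_{k\to\infty}\Big(\sup_{t\ge E_k}\|x^t-x^*\|\Big)^{1/k}=0.$$

Thus the region of convergence of DAve-QN, in this high-probability sense, exhausts $\mathbb R^d$ as $n$ grows. The result is qualitative, since our $n_0$ is doubly exponential.

In the *serial iteration* there is no pending report. One draws $i_t$ uniformly, sets $z_{i_t}^{t+1}=x^t$, chooses a new matrix $B_{i_t}^{t+1}$, and applies (3).

**Theorem 3.** *Under Assumptions 1 and 3, the serial iteration satisfies (4) whenever $n\ge K\chi^2$. In particular, for twice differentiable $f_i$, the single-sample Stochastic Newton method of [6] converges globally when $n\ge K\kappa^2$.*

## 4 Examples of Nonconvergence

**Synchronous updates.** Let $d=1$, $\eta=1$ and $f_i'(x)=x+5\phi(x)$, where $\phi(x)=(3x-x^3)/2$ on $[-1,1]$ and $\phi(x)=\operatorname{sign}x$ elsewhere. Then $f_i''$ is Lipschitz and lies in $[1,8.5]$. Suppose all workers report together and receive the same point.

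Started at $5$, Newton's method alternates between $5$ and $-5$. With $B_i^0=(3+\sqrt5)/2$, BFGS and L-BFGS cycle through $5,u,-5,-u$, where $u=5(\sqrt5-2)$. This happens for every $n$. Under random arrivals and for large $n$, Corollary 1 and Theorem 2 apply to the same data.

The next theorem shows what happens when the hypotheses of Theorem 1 are dropped.

**Theorem 4.** *Let $d=1$ and $\eta=1$. In each case below, $\mathbb E|x^t-x^*|^2$ is unbounded for some initial points.*

*(a) Too few workers: $f_i(x)=\chi x^2/2$, all matrices equal $1$, the rates are equal, and $100\le n\le\chi^2/100$.*

*(b) No randomness: $f_i(x)=3x^2/2$, all matrices equal $1$, the order is round-robin, and $n$ is arbitrary.*

*(c) Unequal speeds: half of the workers have rate $1$, half have a fixed rate $\sigma>4$, and $n$ is any sufficiently large even number. Each half uses a suitable strongly convex quadratic and a constant positive matrix, both independent of $n$.*

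In (a), Assumption 1 holds with $\mu=1$ and $L=\chi$. Appending a decoupled coordinate of curvature $1$ makes these constants exact. Hence the threshold in the first row of Corollary 1 is optimal up to the logarithm for that class of matrices. We do not claim that it is optimal for exact Hessians.

## 5 Conclusion

On smooth strongly convex problems, sufficiently many memoryless workers of similar speed make the iteration (3) globally convergent for any uniformly bounded, uniformly positive definite Hessian estimates. With Lipschitz Hessians, the same mechanism gives DAve-QN arbitrarily large regions of high-probability convergence. Our constants are large and not optimized. The largest admissible rate ratio lies between $5/4$ and $4$. Its exact value remains open, as do non-exponential response times and a polynomial $n_0$ in Theorem 2.

# Appendix

## A Proof of Theorem 1

### A.1 The energy

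Replacing $f_i$ by $\eta f_i$, we assume $\eta=1$. Let $\mathbb E_t$ denote expectation given $i_0,\dots,i_{t-1}$. Fix a time and drop its superscript. Define
$$D_i^w(\hat x)=f_i(\hat x)-f_i(w_i)-\nabla f_i(w_i)^\top(\hat x-w_i),\qquad Q_i^w(\hat x)=\tfrac12\|\hat x-w_i\|_{C_i}^2,$$
and $u_i^w=\nabla D_i^w-\nabla Q_i^w$. Define $D_i^z,Q_i^z,u_i^z$ in the same way from $(z_i,B_i)$. Functions without an argument are evaluated at the current iterate $x$. Equation (3) says that
$$\langle u^z\rangle=\nabla f(x).\tag{5}$$

Put $A_i=C_i-B_i$ and $\xi_i=u_i^z-u_i^w$. The function $\xi_i$ is the gradient of the pending model minus that of the reported model, and it is affine with slope $A_i$. Set
$$G=\langle rA\rangle,\qquad p=\langle r\xi\rangle,\qquad v=\bar B^{-1}p,\qquad T=\tfrac12\|v\|_{\bar B}^2,$$
$$U=\langle D^w+D^z+Q^w+Q^z\rangle,\qquad W=T+U.$$

Choose the weights
$$\theta=1.89,\qquad\nu=0.795,\qquad\beta_i=2r_i^2-\theta r_i,\qquad\gamma_i=\theta r_i-r_i^2-\nu.$$
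For $r_i\in[1,5/4]$ we have $0.11\le\beta_i<1$ and $0.005\le\gamma_i\le0.095$. The energy is $V=T+P(x)$, where
$$P=\nu\big(f-f(x^*)\big)+\langle\beta D^w+\gamma D^z+Q^w+\gamma Q^z\rangle.$$

**Lemma 1.** *We have $\mu\|x-x^*\|^2\le3V$ and $W\lesssim V\lesssim(1+\|\bar B\|/\mu)W$.*

*Proof.* The first two inequalities follow from strong convexity and the positivity of the weights. For the last, let $h=\frac1n\sum_i\nabla f_i(z_i)$. By (3), $h=-\langle B(x-z)\rangle$, so Cauchy–Schwarz gives $\|h\|^2\le2\|\bar B\|\langle Q^z\rangle$. Moreover,
$$f(x)-f(x^*)=\langle D^z(x)\rangle-\langle D^z(x^*)\rangle+h^\top(x-x^*),$$
and $D_i^z(x)+D_i^z(x^*)\ge\frac\mu4\|x-x^*\|^2$. Therefore
$$f(x)-f(x^*)\le2\langle D^z\rangle+\frac{\|h\|^2}{\mu}\le2\langle D^z\rangle+\frac{2\|\bar B\|}\mu\langle Q^z\rangle.\tag{6}$$
This proves the claim. ∎

### A.2 One step

We write $V_i^+$ for the value of $V$ after a report by worker $i$, and similarly for other quantities.

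**Lemma 2.** *Suppose that at the current time $\bar B\succeq I$, $B_i,C_i\preceq bI$, $L\le\chi$ and $1\le b\le\chi\le n/2$. Put $g=\|\bar B^{-1/2}G\|$, so that $g\le\frac54b$, and put $\Theta=\chi(\chi+g^2)/n$. Then, for universal $c_1,c_2>0$,*
$$\sum_ir_i(V_i^+-V)\le-(c_1-c_2\Theta)W.$$

*Proof.* Each of $D_i^w,D_i^z,Q_i^w,Q_i^z$ is nonnegative and $\chi$-smooth, so its squared gradient is at most $2\chi$ times its value. In particular, $\langle\|u^w\|^2+\|u^z\|^2\rangle\lesssim\chi U$.

*The step.* If worker $i$ reports, then $\bar B_i^+=\bar B+A_i/n\succeq\bar B/2$. The iterate moves by $\delta_i$, where $(n\bar B+A_i)\delta_i=-\xi_i$. Hence, with $\zeta=-\bar B^{-1}\langle rA\delta\rangle$,
$$\sum_i\|\delta_i\|^2\lesssim\frac{\chi U}n,\qquad\sum_ir_i\delta_i=-v+\zeta,\qquad\|\zeta\|\lesssim\frac{b\sqrt{\chi U}}n.\tag{7}$$

*The change in $T$.* For $j\ne i$, the vector $\xi_j$ changes by $A_j\delta_i$. The new $\xi_i$ equals $u_i^w(x+\delta_i)$, whatever new matrix the worker chooses. Thus $p_i^+=\bar B_i^+v+e_i$, where
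$$e_i=G\delta_i+\frac{r_i}n(2u_i^w-u_i^z+\omega_i)-\frac1nA_iv$$
and $\omega_i=u_i^w(x+\delta_i)-u_i^w-A_i\delta_i$ has norm at most $3\chi\|\delta_i\|$. It follows that
$$T_i^+-T=v^\top e_i+\frac1{2n}v^\top A_iv+\frac12e_i^\top(\bar B_i^+)^{-1}e_i.\tag{8}$$
By (7) and $\|v\|^2\le2T$,
$$\sum_i\|e_i\|_{\bar B^{-1}}^2\lesssim\frac{(g^2+1)\chi U+b^2T}n\lesssim\Theta W.\tag{9}$$
Also $|v^\top G\zeta|\lesssim gb\sqrt\chi\,W/n$ and $|v^\top\langle r^2\omega\rangle|\lesssim\chi^{3/2}W/n$. Both are $O(\Theta W)$. Summing (8) gives
$$\sum_ir_i(T_i^+-T)=v^\top\langle r^2(2u^w-u^z)\rangle-\tfrac32v^\top Gv+O(\Theta W).\tag{10}$$

*The change in $P$.* The new pending terms of worker $i$ vanish at $x+\delta_i$. Hence
$$P_i^+=P(x+\delta_i)-\tfrac1nJ_i(x+\delta_i),\tag{11}$$
where
$$J_i=(\beta_i-\gamma_i)D_i^w+\gamma_iD_i^z+(1-\gamma_i)Q_i^w+\gamma_iQ_i^z.$$
The functions $P$ and $J_i$ are nonnegative, convex and $O(\chi)$-smooth. By (5),
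$$\nabla P=\langle\beta u^w+(\nu+\gamma)u^z\rangle+\langle(1+\beta)\nabla Q^w+2\gamma\nabla Q^z\rangle.$$
Thus $\|\nabla P\|^2+\langle\|\nabla J\|^2\rangle\lesssim\chi U$. Using smoothness of $P$, convexity of $J_i$, and (7), we obtain
$$\sum_ir_i(P_i^+-P)\le-v^\top\nabla P-\langle rJ\rangle+O(\chi^2U/n).\tag{12}$$

*Cancellation.* The weights were chosen so that
$$\langle r^2(2u^w-u^z)-\beta u^w-(\nu+\gamma)u^z\rangle=-\theta p=-\theta\bar Bv.$$
Adding (10) and (12) therefore gives $\sum_ir_i(V_i^+-V)\le-\langle F\rangle+O(\Theta W)$. Omitting the index $i$,
$$\begin{aligned}F={}&r(\beta-\gamma)D^w+r\gamma D^z\\&+\Big[\tfrac32r\|v\|_C^2+(1+\beta)v^\top C(x-w)+\tfrac r2(1-\gamma)\|x-w\|_C^2\Big]\\&+\Big[(\theta-\tfrac32r)\|v\|_B^2+2\gamma v^\top B(x-z)+\tfrac r2\gamma\|x-z\|_B^2\Big].\end{aligned}$$

The first bracket is a positive definite form, because $((1+\beta)/r)^2\le1.41^2<2.715\le3(1-\gamma)$. The second is positive definite, because $\gamma>0$ and
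$$r(\theta-\tfrac32r)-2\gamma=\tfrac12r^2-\theta r+2\nu\ge0.00875.$$
These bounds are uniform on $[1,5/4]$, and $\beta-\gamma\ge0.015$. Hence $\langle F\rangle\ge c_1W$. ∎

Whenever the hypotheses of Lemma 2 hold and $c_2\Theta\le c_1/2$, the two lemmas give, for a universal $c_3\in(0,1)$,
$$\mathbb E_tV_{t+1}\le\Big(1-\frac{c_3}{n(1+\|\bar B^t\|/\mu)}\Big)V_t.\tag{13}$$

### A.3 Proof under condition (i)

Dividing all functions and matrices by $\lambda_d$ leaves the iterates unchanged and divides $V$ by $\lambda_d$. After this scaling, Lemma 2 applies at all times. Moreover,
$$1+\|\bar B^t\|/\mu\le2/\rho,\qquad\mu\ge\rho,\qquad V_0\lesssim\chi^2R^2.$$
Under (i) we have $\Theta\le2/K$. For large $K$, iterating (13) and applying Lemma 1 proves (4).

### A.4 Proof under condition (ii)

We keep the same scaling. For large $K$, condition (ii) makes $\chi^2(\ln n)/n$ smaller than any prescribed universal constant. We show that $g^2$ is typically $O(b\ln n)$, which improves on the bound $O(b^2)$.

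*A change of measure.* By Lemma 2, the state $V=0$ is absorbing, so assume $V>0$. Apply Young's inequality to (8) and (11), using $J_i(x+\delta_i)\lesssim J_i+\chi\|\delta_i\|^2$. This gives $|V_i^+-V|\le V/4+S_i$, where
$$0\le S_i\lesssim\chi\|\delta_i\|^2+\|e_i\|_{\bar B^{-1}}^2+(J_i+bV)/n.$$
By (7), (9) and $\Theta\lesssim\chi^3/n\le\chi$, we have $\langle S\rangle\lesssim\chi V/n$. In particular, $q_t=\mathbb E_tV_{t+1}/V_t$ lies in $[1/2,3/2]$.

Let $\tilde{\mathbb P}$ be the law under which worker $i$ reports at time $t$ with conditional probability
$$\tilde\pi_i=\frac{r_i}{\sum_jr_j}\cdot\frac{V_i^+}{q_tV}.$$
Multiplying along paths gives
$$\mathbb EV_t=V_0\,\tilde{\mathbb E}\prod_{j<t}q_j.\tag{14}$$
We have $\frac25-S_i/V\le n\tilde\pi_i\le4+3S_i/V$. Since $b\chi/n$ is small and $\bar B\succeq I$, it follows that
$$\sum_i\tilde\pi_iA_i\succeq\tfrac25\bar C-5\bar B.$$
Consequently $\bar B^{j+1}\succeq(1-\frac5n)\bar B^j+\frac2{5n}\bar C^j+\Delta_j$, where the $\Delta_j$ are $\tilde{\mathbb P}$-martingale differences with $\|\Delta_j\|\le2b/n$. Unrolling from $t'=\max\{0,t-n\}$ gives, for a universal $c_4>0$,
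$$\bar B^t\succeq\frac{c_4}n\sum_{j=t'}^{t-1}\bar C^j+N_t,\qquad N_t=\sum_{j=t'}^{t-1}\Big(1-\frac5n\Big)^{t-1-j}\Delta_j.\tag{15}$$

*A pathwise bound on $g$.* Workers that have not yet reported have $A_i=0$. For each other worker, let $t_i$ be the time at which $C_i^t$ was formed, and put $a_i=\min\{n,t-t_i+1\}$. The $t_i$ are distinct, so, summing over these workers,
$$\sum_i\frac1{a_i}\le1+\ln n,\qquad\sum_ia_iC_i^t\preceq n\sum_{j=t'}^t\bar C^j.$$
For any vector $u$, Cauchy–Schwarz and (15) now give
$$\Big(\frac1n\sum_i\|C_i^tu\|\Big)^2\le\frac{b(1+\ln n)}n\sum_{j=t'}^tu^\top\bar C^ju\lesssim b\ln n\,(1+\|N_t\|)\,u^\top\bar B^tu.$$
The term $j=t$ was absorbed using $b/n\le1$. Also $\langle\|Bu\|\rangle^2\le b\,u^\top\bar Bu$. Therefore $g_t^2\lesssim b\ln n\,(1+\|N_t\|)$.

Put $X_t=\|N_t\|\mathbf 1\{\|N_t\|>1\}$. Then $\Theta_t\lesssim(2+X_t)\chi^2(\ln n)/n$. For large $K$, Lemmas 1 and 2 yield
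$$q_t\le\exp\Big(-\frac{c_3\rho}{2n}+\frac{X_t}n\Big).\tag{16}$$

*Concentration.* We use the matrix Azuma inequality [16, Theorem 7.1]: a sum of symmetric $d\times d$ martingale differences with norms at most $\ell_j$ has norm at least $k$ with probability at most $2d\exp(-k^2/(8\sum_j\ell_j^2))$. By (ii), for large $K$,
$$\tilde{\mathbb E}_{t'}e^{X_t}\le1+\sum_{k\ge1}2d\,e^{k+1-nk^2/(32b^2)}\le e^{c_3\rho/4}.$$
Split the times into residue classes modulo $n$. Apply Jensen's inequality across the classes, and condition successively within each class. This gives
$$\tilde{\mathbb E}\exp\Big(\frac1n\sum_{j<t}X_j\Big)\le\frac1n\sum_{k=0}^{n-1}\tilde{\mathbb E}\exp\Big(\sum_{j<t,\ j\equiv k}X_j\Big)\le e^{c_3\rho(t/n+1)/4}.$$
With (14) and (16), we obtain $\mathbb EV_t\lesssim V_0e^{-c_3\rho t/(4n)}$. Lemma 1 gives (4). ∎

## B Proof of Theorem 2

We may assume $M>0$.

*Growth of the matrices.* Let $H_i=\nabla^2f_i(x^*)$. Following [15], put
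$$\psi_i(B)=\operatorname{tr}(H_i^{-1}B)-\ln\det(H_i^{-1}B).$$
Since $\lambda-\ln\lambda\ge\max\{\lambda/2,-\ln\lambda\}$ for $\lambda>0$,
$$\mu e^{-\psi_i(B)}I\preceq B\preceq2L\psi_i(B)I.\tag{17}$$

Consider an update (1), and put $\varepsilon=\frac M\mu\max\{\|w-x^*\|,\|z-x^*\|\}$. The average Hessian on $[z,w]$ lies between $H_i/(1+\varepsilon)$ and $(1+\varepsilon)H_i$. In coordinates where $H_i=I$,
$$\psi_i(B_+)-\psi_i(B)=\Big[\frac{\|y\|^2}{y^\top s}-\ln\frac{y^\top s}{\|s\|^2}\Big]-\Big[\frac{\|Bs\|^2}{s^\top Bs}-\ln\frac{s^\top Bs}{\|s\|^2}\Big].$$
The first bracket is at most $1+2\varepsilon$, and the second is at least $1$. Each point enters at most two secant pairs. So, with $\psi_0=2d\kappa+2MR_0/\mu$,
$$\psi_i(B_i^t),\ \psi_i(C_i^t)\le\psi_0+\frac{4M}\mu\sum_{j<t}\mathbf 1\{i_j=i\}\|x^{j+1}-x^*\|.\tag{18}$$

*A deterministic envelope.* Initially $p=0$ and $\|x^0-x^{\rm in}\|\le\kappa R_0$. Hence $V_0\le\bar V$, where $\bar V$ is a universal multiple of $L\kappa^2R_0^2$. Put $h=8\kappa M/\mu$ and define
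$$a_0=\sqrt{\frac{6\bar V}{\alpha\mu}},\qquad\Lambda_t=1+2\kappa\psi_0+\frac hn\sum_{j<t}a_j,\qquad a_{t+1}=a_t\Big(1-\frac{c_3}{2n\Lambda_t}\Big).$$
Then
$$a_t-a_{t+1}=\frac{c_3}{2h}\cdot\frac{\Lambda_{t+1}-\Lambda_t}{\Lambda_t}\ge\frac{c_3}{2h}\ln\frac{\Lambda_{t+1}}{\Lambda_t}.$$
Summing gives $\Lambda_t\le\Lambda:=\Lambda_0e^{2ha_0/c_3}$, which does not depend on $n$. In particular, $\sum_ja_j\le n\Lambda/h$.

*Staying inside the envelope.* Let $Y_i^t=\sum_{j<t}\mathbf 1\{i_j=i\}a_j$. Let $\tau$ be the first time at which $V_t>\mu a_t^2/3$ or $\max_iY_i^t>n^{1/4}$.

For $t<\tau$, Lemma 1 gives $\|x^j-x^*\|\le a_j$ for all $j\le t$. The sequence $a_j$ decreases, so (17), (18) and Jensen's inequality imply
$$1+\|\bar B^t\|/\mu\le\Lambda_t,\qquad\bar B^t\succeq\mu e^{-\Lambda}I,\qquad B_i^t,C_i^t\preceq2L\Big(\psi_0+\frac{4M}\mu n^{1/4}\Big)I.$$
After division by $\mu e^{-\Lambda}$, Lemma 2 applies for large $n$ with $b=\chi$ at most a fixed multiple of $n^{1/4}$. Thus $\Theta\to0$ as $n\to\infty$, and (13) holds for all $t<\tau$ once $n$ is large.

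Since $a_{t+1}^2\ge a_t^2(1-c_3/(n\Lambda_t))$, the process $V_{t\wedge\tau}/a_{t\wedge\tau}^2$ is a nonnegative supermartingale. By the maximal inequality, it exceeds $\mu/3$ with probability at most $\alpha/2$.

Next, $Y_i^\infty/a_0$ is a sum of independent $[0,1]$-valued variables whose total mean is at most $\bar Y=5\Lambda/(4ha_0)$. Hence $\mathbb Ee^{Y_i^\infty/a_0}\le e^{2\bar Y}$, and
$$\mathbb P\big(\max_iY_i^\infty>n^{1/4}\big)\le n\,e^{2\bar Y-n^{1/4}/a_0}\le\alpha/2$$
for large $n$. So $\mathbb P(\tau=\infty)\ge1-\alpha$.

*Superlinear convergence.* Suppose $\tau=\infty$, so that $\sum_t\|x^t-x^*\|<\infty$. Almost surely, every worker reports infinitely often.

Theorem 3.2 of [15] states the following. If a sequence of BFGS updates of a positive definite matrix has $y_k^\top s_k>0$ and $\sum_k\|y_k-Hs_k\|/\|s_k\|<\infty$ for some $H\succ0$, then $\|(B_k-H)s_k\|/\|s_k\|\to0$. This applies to each worker with $H=H_i$. The difference of the two rank-one terms in (1) therefore tends to zero, which means $A_i^t\to0$.

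The secant equation gives $\xi_i=A_i(x-z_i)$. Since $\bar B^{t+1}\succeq\mu e^{-\Lambda}I$,
$$\|x^{t+1}-x^t\|\le\varepsilon_t\|x^t-z_{i_t}^t\|\qquad\text{with }\varepsilon_t\to0.$$

Let $\Sigma_k=\sum_{t\ge E_k}\|x^{t+1}-x^t\|$, which is finite. For $t\ge E_{k+1}$, the point $z_{i_t}^t$ is an iterate from after time $E_k$. Bound $\|x^t-z_{i_t}^t\|$ by the sum of the intervening step lengths. Each step is counted at most twice per worker, so
$$\Sigma_{k+1}\le2n\Big(\sup_{t\ge E_{k+1}}\varepsilon_t\Big)\Sigma_k.$$
Thus $\Sigma_k^{1/k}\to0$. Finally, $\|x^t-x^*\|\le\Sigma_k$ for $t\ge E_k$. ∎

## C Proof of Theorem 3

Scale as in Appendix A, and redefine
$$U=\langle D^z+Q^z\rangle,\qquad V=3\big(f-f(x^*)\big)+U,\qquad v=\bar B^{-1}\nabla f(x).$$
Let $A_i$ be the change in $B_i$ if index $i$ is drawn. Then $(n\bar B+A_i)\delta_i=-u_i^z$, so (7) holds with $r_i=1$. Also
$$V_i^+\le V(x+\delta_i)-\tfrac1n(D_i^z+Q_i^z)(x+\delta_i)+\tfrac\chi n\|\delta_i\|^2.$$
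By (5), $\nabla V=4\bar Bv+2\langle B(x-z)\rangle$. As in (12),
$$\sum_i(V_i^+-V)\le-\big\langle4\|v\|_B^2+2v^\top B(x-z)+Q^z+D^z\big\rangle+O(\chi^2U/n).$$
Since $4\|v\|_B^2+2v^\top B(x-z)\ge-Q^z/2$, the right side is at most $-U/4$ when $n\ge K\chi^2$. By (6), $V\lesssim U/\rho$. Iterating gives (4). ∎

## D Proof of Theorem 4

In all cases $x^*=0$. Every stored point is an initial point or an earlier iterate. So if $\mathbb E(x^t)^2$ were bounded, the second moments of the stored points would grow at most linearly. It therefore suffices to exhibit geometric growth. Write $\mathcal L\Phi=\sum_ir_i(\Phi_i^+-\Phi)$.

**(a)** Take $r_i=1$ and put $a=\chi-1$. Then $x=-a\langle z\rangle$, $\xi_i=a(w_i-z_i)$ and $\delta_i=-\xi_i/n$. A report by worker $i$ replaces $\xi_i$ by $\xi_i'=a(x+\delta_i-w_i)$. Set
$$p=\langle\xi\rangle,\quad p'=\langle\xi'\rangle,\quad X=\langle\xi^2\rangle,\quad Y=\langle(\xi')^2\rangle,\quad k=2+a/n.$$
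Direct calculation gives $p'-p=\chi x-kp$, so $|x|\le k(|p|+|p'|)/\chi$. It also gives
$$\mathcal L\tfrac12x^2=-xp+\frac X{2n},\qquad\mathcal L\tfrac12p^2\ge\chi xp-kp^2,\qquad\mathcal LX=Y-X,$$
$$\mathcal L(xp)=-p^2+x(p'-p)+\frac{\langle\xi(\xi-\xi')\rangle}n\le-p^2+\Big(\frac{2k}\chi+\frac3{2n}\Big)(X+Y).$$

Let $\Phi=\frac\chi2x^2+\frac12p^2-kxp+\frac\chi{4n}X$. Using $k\le2+\chi/n$, we obtain
$$\mathcal L\Phi\ge\frac\chi n\Big(\frac14-\frac{8n}{\chi^2}-\frac{11}\chi-\frac7{2n}\Big)(X+Y)\ge\frac{\chi}{40n}(X+Y).$$
The form $|\Phi|$ is at most a fixed multiple of $X+Y$. The start $z_i=w_i=1$ has $\Phi=\chi a^2/2>0$, so $\mathbb E\Phi_t$ grows geometrically.

**(b)** The iterates obey $x^t=-\frac2n\sum_{j=n}^{2n-1}x^{t-j}$. Every real solution of this recurrence is realized by taking $z_i^0=x^{i-2n}$ and $w_i^0=x^{i-n}$. It suffices to find $\zeta$ with $0<|\zeta|<1$ and $k(\zeta):=\frac1n\sum_{j=n}^{2n-1}\zeta^j=-\frac12$. The real or imaginary part of $\zeta^{-t}$ is then an unbounded solution.

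Write $\zeta=\varrho e^{\mathrm i\varphi}$ with $(\varrho,\varphi)\in[0,1]\times[\frac\pi{2n},\frac\pi n]$. We have $\operatorname{Im}k\ge0$ at $\varphi=\frac\pi{2n}$ and $\operatorname{Im}k\le0$ at $\varphi=\frac\pi n$. Also $|k|=0$ at $\varrho=0$, while at $\varrho=1$,
$$|k|=\frac{\sin(n\varphi/2)}{n\sin(\varphi/2)}\ge\frac2\pi>\frac12.$$
The Poincaré–Miranda theorem gives a point with $\operatorname{Im}k=0$ and $|k|=\frac12$, and necessarily $0<\varrho<1$. The angles $j\varphi$ lie in a subinterval of $(0,2\pi)$ of length less than $\pi$, so $k$ cannot be positive. Hence $k=-\frac12$.

**(c)** Put $k=1+2\sigma$. Give the slow workers the matrix $1$ and the loss $(1+kb)x^2/2$. Give the fast workers the matrix $b$ and the loss $x^2/2$. Let $\bar z_j,\bar w_j$ be the group means, with rates $r_1=1$ and $r_2=\sigma$. Then
$$(1+b)x=-kb\bar z_1+(b-1)\bar z_2,$$
$$\mathcal L\bar z_j=r_j(\bar w_j-\bar z_j),\qquad\mathcal L\bar w_j=r_j(x-\bar w_j+\bar\delta_j),$$
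where $\bar\delta_j$ is a fixed multiple of $(\bar w_j-\bar z_j)/n$. At each step, the vector of the four expected means is therefore multiplied by a matrix $I+\mathcal A_{n,b}/\sum_ir_i$.

As $n\to\infty$ and then $b\to\infty$, the characteristic polynomial of $\mathcal A_{n,b}$ tends to
$$s(s+2\sigma)(s+1)^2+k(s+\sigma)^2=s^4+a_1s^3+a_2s^2+a_3s+a_4.$$
Its third Hurwitz determinant is
$$a_1a_2a_3-a_3^2-a_1^2a_4=4\sigma(1+\sigma)^2(1+2\sigma)(4-\sigma)<0.$$
By the Routh–Hurwitz criterion and continuity, this determinant would be nonnegative if all roots had nonpositive real part. So some root has positive real part.

For a fixed large $b$ and all large even $n$, the matrix $\mathcal A_{n,b}$ therefore has an eigenvalue with positive real part. The one-step matrix then has spectral radius above one, and the expected means grow geometrically from a suitable start. ∎
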